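# Trial Matching: Observational Pools Emulate Experiments for Linear Causal Quantities, up to Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In active estimation of causal quantities, an analyst buys $n$ outcomes from a fixed observational pool and cannot intervene. We determine what the inability to intervene costs. We work on a finite input space, with Gaussian noise, a bounded regression function, and a causal quantity that is a known linear map of that function.

For every pool, with no overlap condition or propensity model, the minimax squared error is within a constant factor of the sum of two terms: the error with the whole pool labelled, and the error of the best adaptive $n$-unit experiment. We prove this for scalar quantities under Lipschitz models on any metric space, and for vector-valued quantities under Hölder models of order $\beta<1$ on $\mathbb R^d$. The factor depends on the signal-to-noise ratio and, in the vector case, on $\beta$ and $d$. For vector-valued quantities on other metric spaces we lose a logarithm.

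The bound is attained in one round by matching an ideal trial to the pool without replacement. Lipschitz smoothness is the exact limit: for every $\beta>1$, the law fails by a polynomial factor on some pools.

## 1 Introduction

Many causal studies have cheap covariates and treatment records but expensive outcomes. Gao and Sejdinovic (2025) formalized the resulting task as active estimation of causal quantities (ActiveCQ). Average, conditional and transported treatment effects are all integrals of one regression function. They therefore model that function by a Gaussian process (GP) and select units by information gain (IG) or total variance reduction (TVR) for the integral. Under a submodularity assumption, they bound the posterior variance by an irreducible term plus $C\gamma_n/\sqrt n$. Here $\gamma_n$ is a maximum information gain and $C$ depends on the pool.

They also distinguish this task sharply from experimental design. An experimenter can request any unit, assign any treatment and repeat the request. An analyst with a pool must accept the recorded treatments and can measure each unit once. The analyst can thus do no better than the experimenter, and no better than someone who labels the entire pool. The two handicaps might also compound.

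> **Key Question:** If both an $n$-unit experiment and the fully labelled pool can estimate a causal quantity accurately, can $n$ labels from the pool do so? Which labels should they be?

**Challenges.** The two benchmark estimators may have nothing in common. The experiment may rely on inputs that are absent from the pool, while the full-pool estimator may rely on cancellations among far more than $n$ outcomes. For an arbitrary pool there is no rate formula to aim at, so the minimax risks must be compared directly. For a whole effect curve, two-point lower bounds are too weak, and the usual Gaussian priors lose a logarithm.

**Contributions.** We answer the question for linear causal quantities (CQs), bounded regression functions and Gaussian noise. Constants may depend on the signal-to-noise ratio.

- For Lipschitz models on any finite metric space, one matched sample emulates any adaptive experiment, for all scalar CQs at once, up to the full-pool error (Theorem 1).
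- For vector-valued CQs, the minimax risk is equivalent to the experimental risk plus the full-pool risk. The factor is constant for Hölder models of order $\beta<1$ in fixed dimension, and logarithmic in the size of the input space otherwise (Theorem 2). This gives sharp rates for effect curves on arbitrary pools (Corollary 1).
- For every $\beta>1$ the answer is negative. For a mean potential outcome, we find the sharp power of the full-pool risk that replaces it (Theorem 3).

The main tool is a thresholding map for vector-valued functions. It drives both the analysis of matching and the lower bound without logarithms. All proofs are in the appendix.

## 2 Preliminaries

**Outcome Model.** An input $x=(a,z,s)$ lists a treatment, effect modifiers and confounders. Let $f(x)=\mathbb E[y\mid \mathrm{do}(a),z,s]$. Under unconfoundedness, the same $f$ governs recorded and experimental outcomes. Each outcome is $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Inputs lie in a finite metric space $(\mathcal X,\rho)$, and $f$ belongs to
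$$\mathcal F=\{f:\ |f(x)|\le B,\ \ |f(x)-f(x')|\le\rho(x,x')\ \text{ for all }x,x'\}.$$
We write $\kappa=1+2B^2/\sigma^2$. The *Hölder case* means that $\mathcal X\subset\mathbb R^d$ and $\rho(x,x')=H\|x-x'\|_\infty^\beta$, with $H>0$ and $0<\beta<1$.

**Causal Quantities.** A CQ with $q$ queries is a known linear map
$$Tf=\sum_{x\in\mathcal X}T_xf(x),\qquad T_x\in\mathbb R^q .$$
The loss is $\|\hat\tau-Tf\|^2$. Scaling $T$ by $q^{-1/2}$ gives the average squared error over the queries.

This covers the average treatment effect (ATE), its conditional version (CATE), the effect on the treated (ATT) and the ATE under distribution shift, as well as their contrasts. The target distribution may be represented by an empirical measure, a Monte Carlo sample, or the signed weights of a conditional mean embedding.

## 3 The Emulation Problem

A *pool* consists of $N$ units, of which $\nu(x)$ have input $x$. The budget is an integer $1\le n<N$. A *strategy* is an acquisition rule together with an estimator. Both may be randomized, and acquisition may depend on earlier outcomes. The risk of a strategy is $\sup_{f\in\mathcal F}\mathbb E_f\|\hat\tau-Tf\|^2$.

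**Definition 1.** We compare three minimax risks.

1. $R_{\rm obs}(n)$ is the infimum of the risk over strategies that label at most $n$ distinct pool units.
2. $R_{\rm exp}(n)$ is the infimum over *experiments*, which obtain $n$ fresh outcomes at any inputs in $\mathcal X$, with repetitions allowed.
3. The *irreducible error* $\eta^2$ is the infimum when all $N$ pool units are labelled.

A pool strategy can be run as an experiment, and it can be simulated from the fully labelled pool. Hence
$$R_{\rm obs}(n)\ge\max\{R_{\rm exp}(n),\eta^2\}.\tag{1}$$

A *design* is a nonnegative measure on $\mathcal X$. The design $\pi_f$ of a strategy gives the expected number of outcomes it acquires at each input under $f$. A strategy has *one round* if acquisition ignores the outcomes. In that case $\pi_f$ does not depend on $f$.

**Justification.** As in Armstrong and Kolesár (2021), risks are conditional on the pool, so we assume nothing about how its covariates and treatments are distributed. Poor overlap is reflected in $\eta^2$. Any error in representing the target population by $T$ is separate from the error studied here.

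## 4 Worst-Case Uncertainty of CQs

### 4.1 A Modulus for Vector-Valued Quantities

Let $\mathcal K$ be the set of maps $G(x)=Sg(x)$ from $\mathcal X$ to $\mathbb R^q$, where $S\in\mathbb R^{q\times q}$ and $g:\mathcal X\to\mathbb R^q$ satisfy
$$\|S\|_F\le1,\qquad \|g(x)\|\le B,\qquad\|g(x)-g(x')\|\le\rho(x,x').$$
Write $\langle T,G\rangle=\sum_x\langle T_x,G(x)\rangle$ and $\|G\|_\pi^2=\sum_x\pi(x)\|G(x)\|^2$.

**Definition 2.** The *modulus* of a design $\pi$ is
$$\omega(\pi)=\max\{\langle T,G\rangle:\ G\in\mathcal K,\ \|G\|_\pi\le\sigma\}.$$

For $q=1$ we have $\mathcal K=\mathcal F$, and $\omega$ is the classical modulus of continuity (Donoho, 1994). With $h(T)=\max_{G\in\mathcal K}\langle T,G\rangle$, convex duality gives
$$\omega(\pi)=\min_W\Big\{h(T-W)+\sigma\Big(\sum_x\frac{\|W_x\|^2}{\pi(x)}\Big)^{1/2}\Big\},\tag{2}$$
where $W_x=0$ whenever $\pi(x)=0$ (App. A).

**Remark 1.** Let $V(\pi)$ be the largest total posterior variance of $Tf$ when each $f(x)$ is observed with noise variance $\sigma^2/\pi(x)$. The maximum is over GP kernels $\langle g(x),g(x')\rangle$ with $g$ as above. Then $V(\pi)\le\omega(\pi)^2\le2V(\pi)$. Thus $\omega^2$ is, within a factor of two, the TVR criterion under a least favourable kernel.

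### 4.2 Estimation from a Design

Let $\pi\le\nu$ have mass $n$. Draw exactly $n$ pool units by pivotal sampling, including unit $i$ with probability $\pi(x_i)/\nu(x_i)$. With $W$ a minimizer of (2), use the Horvitz–Thompson estimator
$$\hat\tau=\sum_{i\text{ labelled}}\frac{W_{x_i}}{\pi(x_i)}\,y_i.\tag{3}$$

**Proposition 1.** This strategy has risk at most $\kappa\,\omega(\pi)^2$.

### 4.3 Lower Bounds for Arbitrary Strategies

Throughout, set
$$A=\begin{cases}480\,(2d)^\beta/(1-\beta)&\text{in the Hölder case},\\[2pt] 6+12\sqrt{\log(2|\mathcal X|)}&\text{for a general metric}.\end{cases}$$

**Proposition 2.** Consider an experiment with any fixed number of outcomes, risk $\varepsilon^2$ and designs $\pi_f$.

(a) If $q=1$, then $\omega(\pi_0)\le\sqrt8\,\varepsilon$, where $\pi_0$ is the design under $f=0$.

(b) For any $q$, if $G\in\mathcal K$ satisfies $\|G\|_{\pi_f}\le\sigma$ for all $f\in\mathcal F$, then $\langle T,G\rangle\le A\varepsilon$.

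In the Hölder case, $A$ does not depend on $q$, $|\mathcal X|$, $T$ or the designs.

## 5 Active Estimation by Trial Matching

### 5.1 The Acquisition Rule

> **Key Principle:** Design the trial that would be run if intervention were possible, then match it to the nearest pool units without replacement.

**Algorithm 1 (Trial matching).** The input is a trial design $\xi$ of mass $n$.

1. Give each input $x$ the capacity $\nu(x)$.
2. Visit the points $e\in\mathcal X$ in any order. Send the mass $\xi(e)$ to a nearest input with spare capacity, moving to the next nearest whenever one fills.
3. Let $\pi(x)$ be the mass received by $x$. Sample and estimate as in Sec. 4.2.

Write $R_{\rm match}(\xi)$ for the resulting risk. Given $\xi$ and the pool, acquisition uses only the ordering of distances. The quantities $T$, $B$, $\sigma$, $H$ and $\beta$ enter only through the weights in (3).

**Proposition 3.** For every metric, pool, trial design $\xi$ and CQ, the matched design satisfies
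$$\omega(\pi)\le13\,\big(\omega(\xi)+\omega(\nu)\big).$$
If $q=1$, then $\omega(\pi)\le2\omega(\xi)+\omega(\nu)$.

The proof splits any function that the matched sample cannot detect into two parts. The trial cannot detect the first, and the entire pool cannot detect the second.

### 5.2 Emulation Analysis

**Theorem 1 (Scalar CQs).** Let $\rho$ be any metric. Fix the acquisition rule of any $n$-outcome experiment, adaptive or not, and let $\xi$ be its design under $f=0$. For every scalar CQ, if some estimator based on that experiment has risk $R$, then
$$R_{\rm match}(\xi)\le40\kappa\,(R+\eta^2).$$
Consequently, for every pool and every scalar CQ,
$$\tfrac12\big(R_{\rm exp}(n)+\eta^2\big)\le R_{\rm obs}(n)\le40\kappa\big(R_{\rm exp}(n)+\eta^2\big).$$

The same matched sample serves all scalar CQs, and the constant does not involve the dimension of the confounders.

**Theorem 2 (Vector-valued CQs).** The following hold for every pool and every number of queries.

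(a) Fix the acquisition rule of any one-round $n$-outcome experiment, with design $\xi$. For every CQ, if some estimator based on that experiment has risk $R$, then
$$R_{\rm match}(\xi)\le338\,\kappa A^2\,(R+\eta^2).$$

(b) For a given CQ, let $W^\star$ minimize
$$h(T-W)+\frac{\sigma}{\sqrt n}\sum_x\|W_x\|.\tag{4}$$
Let $\xi^\star$ be the design of mass $n$ proportional to $\|W^\star_x\|$, chosen arbitrarily if $W^\star=0$. Then
$$\tfrac12\big(R_{\rm exp}(n)+\eta^2\big)\le R_{\rm obs}(n)\le R_{\rm match}(\xi^\star)\le338\,\kappa A^2\big(R_{\rm exp}(n)+\eta^2\big).$$

Part (b) compares a one-round linear procedure with all adaptive acquisition rules and all nonlinear estimators. The trial $\xi^\star$ does not depend on $\nu$. The constraints defining $\mathcal K$ are linear in the Gram matrix of the vectors $g(x)$ and the rows of $S$, so (2) and (4) are semidefinite programs.

### 5.3 Rates for Specific Quantities

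**Corollary 1.** The following hold for every pool.

(a) Let $Tf=\int f\,dQ$ for a probability measure $Q$, and let $\rho$ be any metric. Then
$$\max\Big\{\eta^2,\ \tfrac18\min\Big(B^2,\frac{\sigma^2}n\Big)\Big\}\le R_{\rm obs}(n)\le R_{\rm match}(nQ)\le\kappa\Big(\frac{5\sigma^2}n+40\eta^2\Big).$$

(b) In the Hölder case with $H=1$, write $x=(u,s)$ with $u\in\mathbb R^k$ and $k\ge1$. Let the queries form the grid $\{1/M,\dots,1\}^k$, with $M\ge n^{1/(2\beta+k)}$. Let $(Tf)_u=q^{-1/2}\int f\,dQ_u$, where $Q_u=\delta_u\otimes P_u$ is a probability measure on $\mathcal X$. Suppose the 1-Wasserstein distance between $P_u$ and $P_{u'}$, in the sup norm, is at most $L\|u-u'\|_\infty$. Then
$$R_{\rm obs}(n)\asymp\eta^2+n^{-2\beta/(2\beta+k)},$$
with constants depending only on $\beta,d,L,B,\sigma$. Matching to $\xi=(n/q)\sum_uQ_u$ attains this rate.

Taking $u=a$ gives dose–response curves for a whole, treated or shifted population. Taking $u=(a,z)$ gives the CATE of Gao and Sejdinovic. In both cases, overlap enters only through $\eta^2$, and the number of confounders does not affect the exponent of $n$.

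**Remark 2.** Randomized sampling is essential, for the classical reason of Bakhvalov (1959). Take the Hölder case with $H=B=1$. Let the pool be $\mathcal X=\{1/M,\dots,1\}^d$ with $M\ge2(2n)^{1/d}$, and let $Q$ be uniform.

For any fixed set of $n$ units, at least half the grid is farther than $(2n)^{-1/d}/4$ from the set. The function $\mathrm{dist}(\cdot,\text{set})^\beta$ vanishes on the set, so the risk is at least of order $n^{-2\beta/d}$. Trial matching attains $1/n$. The lower bound applies to IG and TVR when the kernel, initial set and tie-breaking are fixed.

### 5.4 Smoother Outcome Models

For $\beta>1$, put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ contain the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one. In this subsection, the three risks are taken over $\mathcal H_\beta$, with inputs in $[0,1]^d$ and $\sigma=1$.

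**Theorem 3.** Let $\beta>1$.

(a) For every pool and every $Tf=\int f\,dQ$, with $Q$ a finitely supported probability measure,
$$R_{\rm obs}(n)\le C_{\beta,d}\big(n^{-1}+\eta^{2/\beta}\big).$$

(b) For every $n\ge2$, there are such a pool and such a $Q$, with $d=1$, for which
$$R_{\rm exp}(n)\le\frac1n,\qquad\eta^2\le\frac2n,\qquad R_{\rm obs}(n)\ge\frac18\,n^{-1/\beta}.$$

Thus the power $\eta^{2/\beta}$ is sharp, and the emulation law fails at every smoothness above one. A fully labelled pool can estimate derivatives and extrapolate, and doing so can take far more labels than the experiment needs.

## 6 Related Work

The variance bound of Gao and Sejdinovic (2025) builds on transductive active learning (Hübotter et al., 2024). Mussmann (2026) studies the approximation ratio of greedy selection for Bayes risk in linear regression. These results concern a given prior, whereas ours are two-sided minimax bounds. Zrnic and Candès (2024) and Nwankwo et al. (2025) choose labelling probabilities to minimize asymptotic variance, the latter for treatment effects under overlap. The exponent in Corollary 1(b) is the familiar one for active Hölder regression (Castro et al., 2005).

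Matching has long been used to choose units for follow-up (Rubin, 1973; Stuart and Ialongo, 2010), and Hernán and Robins (2016) advocate emulating a target trial. Our theorems give these practices a finite-sample optimality guarantee. Guo et al. (2026) select labels for domain adaptation through a regularized transport objective. Sharma (2026) studies when pools can replace membership queries in classification, under distributional assumptions.

For a fixed design and a scalar functional, near-optimality of linear estimators is due to Donoho (1994). Armstrong and Kolesár (2021) develop this theory for treatment effects under Lipschitz models without overlap. For vector-valued maps, Juditsky and Nemirovski (2018) combine a semidefinite relaxation with a Gaussian prior and obtain optimality up to a logarithm. Our modulus is a version of their relaxation, and our general-metric lower bound follows their idea. The Hölder case of Proposition 2 removes the logarithm for point observations and allows adaptive sampling.

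That proof also uses three known devices: the van Trees argument (Gill and Levit, 1995), bounded functions of Gaussian variables as in proofs of Grothendieck's inequality (see Pisier, 2012), and averaging over random partitions (see Lee and Naor, 2005).

## 7 Conclusion

For bounded Lipschitz and Hölder outcome models, and up to the factors in Theorems 1 and 2, the only cost of being unable to intervene is the irreducible error of the pool. One round of matching to an ideal trial attains this bound. Above Lipschitz smoothness, the two handicaps can compound.

Our constants grow with $B/\sigma$, and our vector-valued bound carries a logarithm outside the Hölder case, including at $\beta=1$. We do not know whether either loss is necessary.

# Appendix

## A The Modulus and the Estimator

### A.1 Duality

The set $\mathcal K$ is compact and symmetric. It does not grow if we allow $g:\mathcal X\to\mathbb R^m$ and $S\in\mathbb R^{q\times m}$ for any $m$, because $g$ can be projected onto the row space of $S$.

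It is also convex. A convex combination $\sum_i\lambda_iS_ig_i$ equals $Sg$, where $g$ stacks the maps $\sqrt{\lambda_i}\,g_i$ and $S$ concatenates the matrices $\sqrt{\lambda_i}\,S_i$.

If the relative interiors of two closed convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Applied to $\mathcal K$ and $\{\|G\|_\pi\le\sigma\}$, whose relative interiors contain zero, this gives (2). In the same way, the minimum of (4) equals
$$\omega_\infty:=\max\{\langle T,G\rangle:\ G\in\mathcal K,\ \max_x\|G(x)\|\le\sigma/\sqrt n\}.\tag{5}$$

For Remark 1, maximizing over $S$ gives $h(T-W)^2=\max_K\operatorname{tr}[(T-W)K(T-W)^\top]$, over the compact convex set of admissible kernels. The total posterior variance under $K$ is
$$\min_W\Big\{\operatorname{tr}[(T-W)K(T-W)^\top]+\sigma^2\sum_x\|W_x\|^2/\pi(x)\Big\}.$$
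Exchange the maximum and minimum by the minimax theorem. Then use $a^2+b^2\le(a+b)^2\le2(a^2+b^2)$ for $a,b\ge0$.

### A.2 Proof of Proposition 1

Given probabilities $p_i$ with integer sum $n$, pivotal sampling produces indicators $I_i$ with means $p_i$, sum exactly $n$, and nonpositive pairwise covariances (Deville and Tillé, 1998; Srinivasan, 2001). Each row of their covariance matrix sums to zero. Diagonal dominance therefore gives $\operatorname{Cov}(I)\preceq2\operatorname{diag}(p_i)$.

Put $v^2=\sum_x\|W_x\|^2/\pi(x)$. The estimator (3) has mean $Wf$. For $f\in\mathcal F$ and a unit vector $w$, the map $x\mapsto f(x)w$ lies in $\mathcal K$. So the bias has norm at most $h(T-W)$.

Outcome noise contributes $\sigma^2v^2$ to the total variance, and sampling contributes at most $2B^2v^2$. The risk is at most
$$h(T-W)^2+\kappa\sigma^2v^2\le\kappa\,\omega(\pi)^2.\qquad\square$$

## B Analysis of Matching

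### B.1 Cumulative Thresholding

For $v\in\mathbb R^q$, write $|v|_j=(v_1^2+\dots+v_j^2)^{1/2}$. Given $G=Sg\in\mathcal K$, we may rotate $g$ and $S$ so that $S^\top S=\operatorname{diag}(s_1^2,\dots,s_q^2)$, with $s_1\ge\dots\ge s_q\ge s_{q+1}:=0$. Then $\|Sv\|^2=\sum_j(s_j^2-s_{j+1}^2)|v|_j^2$. Hence
$$|v|_j\le c\,|v'|_j\ \text{ for all }j\quad\Longrightarrow\quad\|Sv\|\le c\,\|Sv'\|.\tag{6}$$

Let $\psi(r)=\min\{1,(r-2)_+\}$. For $\delta>0$, define
$$\Theta_\delta(v)_j=v_j\,\psi(|v|_j/\delta),\qquad\Gamma_\delta(v)=v-\Theta_\delta(v).$$
Set $\Theta_0(v)=v$ and $\Gamma_0(v)=0$.

**Lemma 1.** For all $\delta,\delta'\ge0$:

(i) $\|\Gamma_\delta(v)\|\le3\delta$. Neither map increases the absolute value of any coordinate.

(ii) If $\|v-v'\|\le\delta$, then $|\Theta_\delta(v)|_j\le2|v'|_j$ for every $j$. Moreover, $|\Theta_\delta(v)|_j=0$ whenever $|v'|_j\le\delta$.

(iii) $\|\Theta_\delta(v)-\Theta_{\delta'}(v')\|\le4\|v-v'\|+9|\delta-\delta'|$, and the same holds for $\Gamma$.

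*Proof.* Parts (i) and (ii) are immediate for $\delta=0$, so let $\delta>0$.

(i) The vector $\Gamma_\delta(v)$ is supported on the initial segment $\{j:|v|_j\le3\delta\}$. On that segment $v$ has norm at most $3\delta$. The second claim holds because $0\le\psi\le1$.

(ii) If $|v'|_j\le\delta$, then $|v|_i\le2\delta$ for all $i\le j$, so the first $j$ coordinates of $\Theta_\delta(v)$ vanish. Otherwise $|\Theta_\delta(v)|_j\le|v|_j\le|v'|_j+\delta\le2|v'|_j$.

(iii) Move $(v,\delta)$ along a segment on which $\delta>0$. Almost everywhere, the derivative of $\psi(|v|_j/\delta)$ vanishes when $|v|_j>3\delta$. Otherwise it is at most $(\|\dot v\|+3|\dot\delta|)/\delta$ in absolute value. The coordinates of $v$ in the latter case have total norm at most $3\delta$.

By the product rule, either map has a derivative of norm at most $\|\dot v\|+3(\|\dot v\|+3|\dot\delta|)$. Integrating proves the claim for positive thresholds, and (i) extends it to zero by continuity. $\square$

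### B.2 Proof of Proposition 3

Let $\gamma(e,x)$ be the mass sent from $e$ to $x$, so that $\gamma$ has marginals $\xi$ and $\pi$. Let $U=\{x:\pi(x)<\nu(x)\}$, which is nonempty because $n<N$. The function $D(x)=\rho(x,U)$ is 1-Lipschitz. Points of $U$ had spare capacity throughout the algorithm, so
$$\gamma(e,x)>0\quad\Longrightarrow\quad\rho(e,x)\le D(e).\tag{7}$$

Take $G=Sg\in\mathcal K$ with $\|G\|_\pi\le\sigma$. Write $g=g_1+g_2$, where
$$g_1(x)=\Theta_{D(x)}(g(x)),\qquad g_2(x)=\Gamma_{D(x)}(g(x)).$$
By Lemma 1, both maps are bounded by $B$ and are 13-Lipschitz. Hence $Sg_1/13$ and $Sg_2/13$ lie in $\mathcal K$.

If $\gamma(e,x)>0$, then (7) gives $\|g(e)-g(x)\|\le D(e)$. Lemma 1(ii) and (6) then give $\|Sg_1(e)\|\le2\|Sg(x)\|$. Squaring and summing against $\gamma$ yields
$$\|Sg_1\|_\xi\le2\|G\|_\pi\le2\sigma.$$

The map $g_2$ vanishes on $U$, and $\nu=\pi$ outside $U$. By Lemma 1(i) and (6),
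$$\|Sg_2\|_\nu\le\|G\|_\pi\le\sigma.$$
Therefore $\langle T,G\rangle\le13\,\omega(\xi)+13\,\omega(\nu)$.

For $q=1$, take $f\in\mathcal F$ with $\|f\|_\pi\le\sigma$. Set $f_2=\operatorname{median}(-D,f,D)$ and $f_1=f-f_2$. Then $f_2\in\mathcal F$ and $f_1/2\in\mathcal F$.

When $\gamma(e,x)>0$, (7) gives $|f_1(e)|=(|f(e)|-D(e))_+\le|f(x)|$. So $\|f_1\|_\xi\le\sigma$. Also $f_2$ vanishes on $U$ and $|f_2|\le|f|$, so $\|f_2\|_\nu\le\sigma$. Hence $Tf\le2\omega(\xi)+\omega(\nu)$. $\square$

## C Lower Bound Analysis

### C.1 Proof of Proposition 2(a)

Let $f\in\mathcal F$ satisfy $\|f\|_{\pi_0}\le\sigma$, and let $P_f$ denote the law of the transcript. The chain rule gives
$$\mathrm{KL}(P_0\|P_f)=\|f\|_{\pi_0}^2/(2\sigma^2)\le1/2.$$
By Pinsker's inequality, $\int\min(dP_0,dP_f)\ge1/2$. Since $\hat\tau^2+(\hat\tau-Tf)^2\ge(Tf)^2/2$, we obtain
$$\varepsilon^2\ge(Tf)^2/8.\tag{8}$$
Maximizing over $f$ proves the claim. The argument for (8) applies to any class that contains $0$ and $f$. $\square$

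### C.2 An Information Inequality

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^q$, and let $\nabla$ denote the gradient in $\zeta$.

**Lemma 2.** Let $G=Sg$ satisfy the hypothesis of Proposition 2(b). Let $\chi:\mathbb R^q\to[0,1]$ be 1-Lipschitz. Let $\zeta\mapsto f_\zeta\in\mathbb R^{\mathcal X}$ be continuously differentiable with bounded gradient, with $f_\zeta\in\mathcal F$ on the support of $\chi$. Suppose that for some $\alpha>0$ and all $x,\zeta$,
$$\mathbb E[\chi(\zeta)\nabla f_\zeta(x)]=\alpha\,g(x),\qquad\|S\nabla f_\zeta(x)\|\le\|G(x)\|.$$
Then $\alpha\langle T,G\rangle\le3\varepsilon$.

*Proof.* Projecting $\hat\tau$ onto the compact convex set $T\mathcal F$ does not increase its risk, so assume that $\hat\tau$ is bounded. For all $f\in\mathbb R^{\mathcal X}$, put $m(f)=\mathbb E_f\hat\tau$.

The acquisition rule contributes a factor to the likelihood that does not depend on $f$. Hence $m$ is smooth with bounded gradient, and
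$$\partial_xm(f)=\mathbb E_f[\hat\tau Z_x],\qquad Z_x=\sigma^{-2}\sum_t\mathbf 1\{x_t=x\}(y_t-f(x)).$$
The summands are martingale differences. So $\mathbb E_fZ_x=0$ and $\mathbb E_fZ_xZ_{x'}=\mathbf 1\{x=x'\}\pi_f(x)/\sigma^2$.

Put $V_\zeta(x)=S\nabla f_\zeta(x)$. For $f=f_\zeta\in\mathcal F$, Cauchy–Schwarz gives
$$\sum_x\langle\partial_xm(f),V_\zeta(x)\rangle=\mathbb E_f\Big\langle\hat\tau-Tf,\sum_xZ_xV_\zeta(x)\Big\rangle\le\frac\varepsilon\sigma\|V_\zeta\|_{\pi_f}\le\varepsilon.$$

Let $b(\zeta)=Tf_\zeta-m(f_\zeta)$, and let $S_j$ be the $j$th column of $S$. On the support of $\chi$ we have $\|b\|\le\varepsilon$ and, by the chain rule,
$$\sum_j\langle S_j,\partial_jb(\zeta)\rangle=\sum_x\langle T_x-\partial_xm(f_\zeta),V_\zeta(x)\rangle\ge\langle T,V_\zeta\rangle-\varepsilon.$$
Multiply by $\chi$, take expectations, and use Gaussian integration by parts:
$$\alpha\langle T,G\rangle-\varepsilon\le\mathbb E\big\langle b(\zeta),S(\chi\zeta-\nabla\chi)\big\rangle\le\varepsilon\,(\mathbb E\|S\zeta\|+1)\le2\varepsilon.\qquad\square$$

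### C.3 Proof of Proposition 2(b)

**General metric.** Let $\Phi(\zeta)$ be the maximum of the numbers $|\langle g(x),\zeta\rangle|/B$ and $|\langle g(x)-g(x'),\zeta\rangle|/\rho(x,x')$, for $x\ne x'$. These come from at most $|\mathcal X|^2$ linear forms of norm at most one. So $\Phi$ is 1-Lipschitz, and a union bound gives $\mathbb P(\Phi>t)\le1/2$ for $t=2\sqrt{\log(2|\mathcal X|)}$.

Apply Lemma 2 with
$$f_\zeta(x)=\frac{\langle g(x),\zeta\rangle}{t+1},\qquad\chi=\min\{1,(t+1-\Phi)_+\}.$$
Here $\alpha=\mathbb E\chi/(t+1)\ge1/(2t+2)$. This gives $A=6(t+1)$.

**Hölder case.** We construct $f_\zeta\in\mathcal F$ for every $\zeta$ and take $\chi\equiv1$. Use the coordinates of App. B.1.

*Step 1: a multiscale expansion.* For $i\ge0$, let $\delta_i=2^{-i}B$ and $r_i=(\delta_i/H)^{1/\beta}$. Partition $\mathcal X$ by a uniformly shifted grid of side $r_i$. Each part has $\rho$-diameter at most $\delta_i$. Two points $x,x'$ are separated with probability at most $d\|x-x'\|_\infty/r_i$.

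Let $c_i(x)$ be the first point of the part containing $x$, in a fixed ordering of $\mathcal X$. Put
$$u_i(x)=\Theta_{\delta_i}\big(g(c_i(x))\big),\qquad\theta_i(x)=\frac{u_i(x)-u_{i-1}(x)}{12\delta_i}\quad(i\ge1).$$
Lemma 1(i) gives $\|u_i(x)-g(x)\|\le4\delta_i$. Also $u_0=0$, because $\|g\|\le\delta_0$. Therefore
$$\|\theta_i(x)\|\le1,\qquad g(x)=12\sum_{i\ge1}\delta_i\theta_i(x).$$

*Step 2: bounded randomization.* Write $\mathbb E'$ for expectation over the partitions, and define
$$F_\zeta(x)=12\sum_{i\ge1}\delta_i\,\mathbb E'\Big[e^{\|\theta_i(x)\|^2/2}\sin\langle\theta_i(x),\zeta\rangle\Big].$$
Since $12\sqrt e<20$, the $i$th term and its gradient are bounded by $20\delta_i$. So we may differentiate termwise, and $|F_\zeta|\le20B$. The identity $\mathbb E\cos\langle\theta,\zeta\rangle=e^{-\|\theta\|^2/2}$ gives
$$\mathbb E\nabla F_\zeta(x)=g(x).$$

*Step 3: regularity.* Fix $x\ne x'$ and put $t=(2d)^\beta\rho(x,x')$. We have $\theta_i(x)=\theta_i(x')$ unless partition $i$ or partition $i-1$ separates the two points. That event has probability at most $\min\{1,(t/\delta_i)^{1/\beta}\}$. Splitting the sum at $\delta_i=t$ gives
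$$|F_\zeta(x)-F_\zeta(x')|\le40\sum_i\delta_i\min\{1,(t/\delta_i)^{1/\beta}\}\le40t\Big(2+\frac1{1-2^{1-1/\beta}}\Big)\le\frac{160\,t}{1-\beta}.$$
The last step uses $1-2^{1-1/\beta}\ge1-2^{\beta-1}\ge(1-\beta)/2$. Thus $f_\zeta=F_\zeta/\lambda$ lies in $\mathcal F$, where $\lambda=160(2d)^\beta/(1-\beta)$.

*Step 4: pointwise domination.* Fix $x$ and $j$. If $\delta_i\ge|g(x)|_j$, Lemma 1(ii) with $v'=g(x)$ gives $|u_i(x)|_j=|u_{i-1}(x)|_j=0$. Hence $|\theta_i(x)|_j=0$. Only finer scales contribute, so
$$|\nabla F_\zeta(x)|_j\le20\sum_{i:\ \delta_i<|g(x)|_j}\delta_i\le40\,|g(x)|_j.$$
By (6), $\|S\nabla f_\zeta(x)\|\le(40/\lambda)\|G(x)\|\le\|G(x)\|$. Lemma 2 applies with $\alpha=1/\lambda$ and gives $A=3\lambda$. $\square$

## D Proofs of the Main Results

### D.1 Proof of Theorems 1 and 2

Labelling the whole pool is a one-round experiment with design $\nu$. Proposition 2 therefore gives $\omega(\nu)\le A\eta$, and $\omega(\nu)\le\sqrt8\,\eta$ when $q=1$.

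In Theorem 1, Proposition 2(a) also gives $\omega(\xi)^2\le8R$. By Propositions 1 and 3,
$$R_{\rm match}(\xi)\le\kappa\big(2\omega(\xi)+\omega(\nu)\big)^2\le5\kappa\big(\omega(\xi)^2+\omega(\nu)^2\big)\le40\kappa(R+\eta^2).\tag{9}$$
Taking the infimum over experiments and using (1) completes the proof.

For Theorem 2, the same two propositions give
$$R_{\rm match}(\xi)\le338\kappa\big(\omega(\xi)^2+\omega(\nu)^2\big).\tag{10}$$
In part (a), $\pi_f=\xi$ for all $f$. So Proposition 2(b) gives $\omega(\xi)^2\le A^2R$, as required.

For part (b), take $G\in\mathcal K$ with $\|G\|_{\xi^\star}\le\sigma$. By Cauchy–Schwarz and the choice of $\xi^\star$,
$$\langle T,G\rangle\le h(T-W^\star)+\sum_x\|W^\star_x\|\,\|G(x)\|\le h(T-W^\star)+\frac\sigma{\sqrt n}\sum_x\|W^\star_x\|=\omega_\infty.$$
Hence $\omega(\xi^\star)\le\omega_\infty$.

A maximizer in (5) satisfies $\|G\|_\pi\le\sigma$ for every design $\pi$ of mass $n$. Proposition 2(b) thus applies to every adaptive $n$-outcome experiment, and gives
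$$\omega_\infty^2\le A^2R_{\rm exp}(n).\tag{11}$$
Combining (10), (11) and (1) proves part (b). $\square$

### D.2 Proof of Corollary 1

(a) Cauchy–Schwarz gives $\omega(nQ)\le\sigma/\sqrt n$, and the upper bound follows as in (9). For the lower bound, use (1) and apply (8) to the constant function $\min(B,\sigma/\sqrt n)$.

(b) Let $J=\lceil n^{1/(2\beta+k)}\rceil\le M$.

*Upper bound.* Consider the experiment that draws $n$ independent inputs from $q^{-1}\sum_uQ_u$. Split $(0,1]^k$ into $J^k$ equal cubes, and let $p_I$ be the fraction of queries in cube $I$. For a query $u\in I$, estimate $\int f\,dQ_u$ by $(np_I)^{-1}\sum_t\mathbf 1\{u_t\in I\}y_t$.

Coupling $P_u$ with $P_{u'}$ and using Jensen's inequality bounds the bias by $((1+L)/J)^\beta$. The variance, averaged over queries, is at most $(B^2+\sigma^2)J^k/n$. This experiment therefore has risk $O(n^{-2\beta/(2\beta+k)})$, and Theorem 2(a) applies.

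*Lower bound.* Let $w=\lfloor M/J\rfloor\ge M/(2J)$. Choose $J^k$ disjoint cubical blocks of $w^k$ adjacent grid points. Around each block, take the concentric open cube $I$ of side $w/M$. Put
$$b_I(u,s)=\operatorname{dist}_\infty(u,\mathbb R^k\setminus I)^\beta.$$
These functions are 1-Lipschitz for $\rho$ and bounded by $J^{-\beta}$. At most one of them is nonzero at any point. At least $(w/3)^k$ queries have $b_I\ge(8J)^{-\beta}$, so
$$\|Tb_I\|\ge(8J)^{-\beta}(6J)^{-k/2}.$$

Let $c=\min(1/2,B,\sigma)$ and $g=c\,(b_I)_I$. Let $S$ have columns $J^{-k/2}Tb_I/\|Tb_I\|$. Then $G=Sg\in\mathcal K$, and
$$\max_x\|G(x)\|\le cJ^{-\beta-k/2}\le\frac\sigma{\sqrt n},\qquad\langle T,G\rangle=cJ^{-k/2}\sum_I\|Tb_I\|\ge c\,8^{-\beta}6^{-k/2}J^{-\beta}.$$
Now (5), (11) and (1) give the lower bound. $\square$

### D.3 Proof of Theorem 3

(a) Let $\mathcal X$ be the union of the pool inputs and the support of $Q$, with $\rho=d\|\cdot\|_\infty$ and $B=1$. Restrictions of functions in $\mathcal H_\beta$ lie in $\mathcal F$. Matching to $nQ$ and using Propositions 1 and 3 gives
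$$R_{\rm obs}(n)\le3\big(2n^{-1/2}+\omega(\nu)\big)^2,$$
where $\omega$ is the modulus of $\mathcal F$. It remains to show that $\omega(\nu)^\beta\le C\eta$.

Let $f$ attain $\omega(\nu)$. Since $Q$ is nonnegative, we may replace $f$ by $|f|$. Extend it to a function from $\mathbb R^d$ to $[0,1]$ with the same Lipschitz constant.

Every nonempty closed set $E\subset\mathbb R^{d+1}$ has a regularized distance $\Delta$ (Stein, 1970, Ch. VI, Theorem 2). It is smooth off $E$ and satisfies
$$\Delta\asymp\operatorname{dist}(\cdot,E),\qquad|\partial^\mu\Delta|\le C_\mu\operatorname{dist}(\cdot,E)^{1-|\mu|},$$
with constants independent of $E$.

Take $E=\{(x,t):t\ge f(x)\}$, for which $\operatorname{dist}((x,0),E)\asymp f(x)$. Put $\varphi(x)=\Delta(x,0)^\beta$ where $f>0$, and $\varphi=0$ elsewhere. Then $\varphi\asymp f^\beta$, and on $\{f>0\}$,
$$|\partial^\mu\varphi|\le C_\mu f^{\beta-|\mu|}.$$
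These bounds show that $\varphi$ is $\ell$ times continuously differentiable, with those derivatives vanishing on $\{f=0\}$.

Its derivatives of order $\ell$ are $(\beta-\ell)$-Hölder. If $\|x-x'\|_\infty\le f(x)/(2d)$, this follows from the mean value theorem and the bound for $|\mu|=\ell+1$. Otherwise $f(x)$ and $f(x')$ are at most $3d\|x-x'\|_\infty$, and the bound for $|\mu|=\ell$ suffices.

A small multiple $\tilde f$ of $\varphi$ therefore lies in $\mathcal H_\beta$ and satisfies $cf^\beta\le\tilde f\le f$, with $c=c(\beta,d)>0$. In particular $\|\tilde f\|_\nu\le1$. By (8) and Jensen's inequality,
$$\sqrt8\,\eta\ge\int\tilde f\,dQ\ge c\,\omega(\nu)^\beta.$$

(b) Let $r=n^{-1/2}$ and $\delta=n^{-1/(2\beta)}>r$, and take $Tf=f(\delta)$. Averaging $n$ outcomes at $\delta$ shows that $R_{\rm exp}(n)\le1/n$.

Let the pool contain $m>n$ units at each of the points $x_j=jr/\ell$, for $j=0,\dots,\ell$. Let $p$ be the polynomial of degree at most $\ell$ that interpolates $f$ at these points. In terms of divided differences,
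$$f(\delta)-p(\delta)=\big(f[x_1,\dots,x_\ell,\delta]-f[x_0,\dots,x_\ell]\big)\prod_{j=1}^\ell(\delta-x_j).$$
Each divided difference equals $f^{(\ell)}/\ell!$ at some point of $[0,\delta]$. Hence $|f(\delta)-p(\delta)|\le\delta^\beta=n^{-1/2}$.

Interpolating the sample means gives an unbiased estimator of $p(\delta)$. Its variance is at most $1/n$ once $m$ is large enough. Thus $\eta^2\le2/n$.

Finally, the function $f(x)=x$ lies in $\mathcal H_\beta$. Every pool strategy with $n$ labels has $\|f\|_{\pi_0}^2\le nr^2=1$. By (8),
$$R_{\rm obs}(n)\ge\delta^2/8=n^{-1/\beta}/8.\qquad\square$$
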